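\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.95in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\vmin}{\mathsf{min}}
\newcommand{\vmax}{\mathsf{max}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\tp}{top}

\title{Coalitions on the Fly with Farsighted Players:\\ Half of the Optimal Welfare from Nonbinding Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a monotone cooperative game arrive one at a time, and each either founds a coalition or joins one. A policy must divide the value of every coalition among its members, irrevocably and without knowing the future. For greedy players, Zhang, Saha, Sun and Yokoo showed that no such policy guarantees more than a fraction $3\vmin/\vmax$ of the optimal welfare, where $\vmin>0$ and $\vmax$ are known bounds on coalition values. We study farsighted players, who know the whole game and play an arbitrary pure subgame perfect equilibrium. The policy observes all past moves but still knows nothing about the future. If players who join a coalition can make nonbinding announcements, we give a deterministic policy that always obtains half of the optimal welfare, whatever the number of players and the value of $\vmax/\vmin$. No deterministic policy in this model guarantees a larger constant. Without announcements, a randomized policy obtains a fraction $\Omega(1/\log(\vmax/\vmin))$ in expectation. Finally, if a total amount $\eta\cdot\vmin$ may stay revocable until arrivals end, a deterministic policy without announcements obtains a fraction $1-\eta$.
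\end{abstract}

\section{Introduction}
How the value of a coalition is shared determines which coalitions form. When the participants arrive over time, the sharing rule has a difficult task. It must pay people for today's projects before it learns whether they would be more useful in tomorrow's.

Zhang, Saha, Sun and Yokoo~\cite{zhang} formalized this problem. Their players are greedy, meaning that each newcomer picks the coalition that pays her the most on arrival. For monotone games with values between $\vmin$ and $\vmax\geq3\vmin$, they bound the competitive ratio of every irrevocable policy by $3\vmin/\vmax$, and they give a policy with ratio $\min\{1/2,3\vmin/\vmax\}$. Leaving every player alone already achieves $2\vmin/\vmax$. So when cooperation is very valuable, almost all of its benefit can be lost.

Participants often know more than the designer. The founders of a project may know which specialist will become available next year, while the agency that sets the sharing rules does not. It is not obvious that a policy can use this knowledge. It cannot fine anyone, move value between coalitions, or take back a payment that was justified by a false prediction. Moreover, the entire value of a coalition has to go to its members, so even a socially harmful coalition is attractive to someone. Our question is: \emph{Can a policy that knows nothing about the future lead informed, self-interested players to a constant fraction of the optimal welfare?}

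\medskip\noindent\textbf{Contributions.} Our results hold for every monotone bounded game and every pure subgame perfect equilibrium. They assume that the players know the game and that the policy observes all past moves.
\begin{itemize}
\item Our main result answers the question positively when a player who joins a coalition can make a nonbinding announcement. A deterministic, irrevocable and non-anticipative policy has competitive ratio at least $1/2$ (Theorem~\ref{thm:half}). No deterministic policy of this kind guarantees a larger constant (Theorem~\ref{thm:ub}).
\item When the only action is the choice of a coalition, a randomized irrevocable and non-anticipative policy has ratio $\Omega(1/\log(\vmax/\vmin))$ (Theorem~\ref{thm:log}). The loss is exponentially smaller than with greedy players.
\item If an arbitrarily small amount can be reassigned within coalitions until arrivals end, a deterministic non-anticipative policy has a ratio arbitrarily close to $1$, without announcements (Theorem~\ref{thm:bank}).
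\end{itemize}

\noindent\textbf{Outline.} We discuss earlier work in Section~\ref{sec:related} and define the model in Section~\ref{sec:model}. Section~\ref{sec:irr} treats irrevocable policies and Section~\ref{sec:bank} non-irrevocable ones. Section~\ref{sec:future} lists what remains open.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
Players & Policy & Upper bound & Lower bound\\ \midrule
Greedy & Irr, deterministic & $3/R$ \cite{zhang} & $\min\{1/2,3/R\}$ \cite{zhang}\\[3pt]
Farsighted, announcements & Irr, deterministic & $\frac12+\frac1R$ [Thm~\ref{thm:ub}] & $\frac12$ [Thm~\ref{thm:half}]\\[3pt]
Farsighted, silent & Irr, randomized & $\frac34+\frac1{2R}$ [Thm~\ref{thm:ub}] & $\Omega(1/\log R)$ [Thm~\ref{thm:log}]\\[3pt]
Farsighted, silent & $\eta\cdot\vmin$ revocable, deterministic & $1$ & $1-\eta$ [Thm~\ref{thm:bank}]\\
\bottomrule
\end{tabular}
\caption{Competitive ratios of non-anticipative policies for $R=\vmax/\vmin\geq3$. Irr stands for irrevocable.}\label{tab:results}
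\end{table}

\section{Related Work}\label{sec:related}
\subsection{Online Cooperative Games}
The closest work is~\cite{zhang}. From it we take the arrival process, the class of games, the attributes of a policy and the Bank of Section~\ref{sec:bank}. Ge et al.~\cite{ge} design online sharing rules that encourage early arrival, and Lim~\cite{lim} studies payment paths under which no player wishes to delay her entry. Both concern a single growing coalition. In online hedonic games~\cite{bullinger,flammini}, several coalitions form, but an algorithm places the players. Feldman et al.~\cite{feldman} study the same asymmetry of information as we do, with agents who know the future and a mechanism that does not, in truthful bipartite matching.

\subsection{Sequential Coalition Formation and Implementation}
Bloch~\cite{bloch} analyzes sequential coalition formation under a fixed division of payoffs. Maskin~\cite{maskin} lets existing coalitions bid for arriving players; see also~\cite{declippel}. We instead design the division rule and measure its worst-case welfare.

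Using informed players on behalf of an uninformed designer is the subject of subgame perfect implementation~\cite{moore}, where bidding and pricing mechanisms achieve efficiency~\cite{funaki,perez}. These mechanisms rely on transfers among players who are all present, which our policies cannot make. Small rewards that act through iterated elimination go back to Abreu and Matsushima~\cite{abreu}. Ranking rewards so that each agent's participation secures that of the next appears in Winter~\cite{winter}. We use both ideas. Our upper bound adapts the standard four-vertex example for online matching~\cite{kvv}.

\section{Model}\label{sec:model}
We name the players by their arrival times, so $N=[n]=\{1,\dots,n\}$. The characteristic function $v$ has $v(\emptyset)=0$.

\begin{assumption}\label{as:v}
The designer knows numbers $0<\vmin\leq\vmax$ such that $\vmin\leq v(S)\leq v(T)\leq\vmax$ whenever $\emptyset\neq S\subseteq T\subseteq N$.
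\end{assumption}

We scale values so that $\vmin=1$ and $\vmax=R$. Write $s_i=v(\{i\})$ and $s(S)=\sum_{i\in S}s_i$, and note that $s(N)\geq n$. The welfare of a partition $C$ of $N$ is $\SW(C)=\sum_{S\in C}v(S)$. We fix an optimal partition $C^*$, with welfare $\OPT$. Sets are ordered by arrival. A \emph{prefix} of a set consists of its first $k$ members for some $k\geq0$.

At time $t$, player $t$ either \emph{founds} a coalition or \emph{joins} an existing one. Her choice is final, and nobody can refuse her. In the \emph{silent} model this is her whole move. In the model with \emph{announcements}, a player who joins may also publish a message, taken from a finite set that includes all subsets of $N$. Messages are free, may be false, and do not restrict anyone's moves. A \emph{history} is the sequence of moves made so far.

\subsection{Basic Attributes of a Distribution Policy}
\begin{definition}[Distribution policy]
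A policy assigns a nonnegative share to every arrived player after every history. It is
\begin{itemize}
\item \emph{non-wasteful} if the shares in each current coalition $S$ sum to $v(S)$;
\item \emph{irrevocable} if no share decreases when the history is extended;
\item \emph{non-anticipative} if the shares at time $t$ depend only on the history and the values of subsets of $[t]$, and in particular not on $n$.
\end{itemize}
\end{definition}

All policies in this paper are non-wasteful and non-anticipative. An irrevocable policy therefore just divides each newcomer's marginal contribution within her coalition. In~\cite{zhang}, the shares in a coalition do not depend on how the other players are grouped. We allow this dependence, and Section~\ref{sec:irr} uses it. A \emph{randomized} policy is a deterministic policy drawn at random, independently of $v$, and published before the first arrival.

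\subsection{Farsighted Players and Competitive Ratio}
\begin{assumption}\label{as:far}
The players know $n$, $v$ and the policy, and they observe the history. Each maximizes her share at time $n$, which we call her payoff.
\end{assumption}

This defines a finite game of perfect information. By an \emph{equilibrium} we mean a pure subgame perfect equilibrium. One exists by backward induction, and we make no assumption on how ties are broken.

\begin{definition}[Competitive ratio]
Let $\SW_\varphi(v)$ be the least welfare of an equilibrium under the policy $\varphi$. The competitive ratio of $\varphi$ is
\[ \alpha=\inf_{n,v}\frac{\mathbb E[\SW_\varphi(v)]}{\OPT}, \]
where the expectation is over the draw of the policy.
\end{definition}

Under an irrevocable policy, player $i$ can secure $s_i$ by founding. Hence equilibrium payoffs are individually rational, and equilibrium welfare is at least $s(N)$.

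\subsection{Summary of Our Results}
Assumptions~\ref{as:v} and~\ref{as:far} apply to all our theorems, which are collected in Table~\ref{tab:results}.

Announcements, randomization and dependence on the history do not lift the bound $3/R$ for greedy players. Following~\cite[Theorem~2]{zhang}, take three players who are worth $R\geq3$ together, and give every other nonempty set value $1$. Under any irrevocable policy, player $2$ receives nothing at the moment she joins player $1$. A greedy player $2$ therefore founds, and the welfare is at most $3$. The example also shows that beating $3/R$ requires some player to hold less than $s_i$ for a while, as happens under our policies.

\section{Irrevocable Policies}\label{sec:irr}
We begin with upper bounds. We then give a payment scheme that reduces policy design to deciding which coalitions to reward, and we apply it with and without announcements.

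\subsection{Upper Bounds}
\begin{theorem}\label{thm:ub}
Let $R\geq2$. With or without announcements by joining players, an irrevocable non-anticipative policy has $\alpha\leq\frac12+\frac1R$ if it is deterministic, and $\alpha\leq\frac34+\frac1{2R}$ if it is randomized.
\end{theorem}
\begin{proof}
Let $n=4$. For $j\in\{1,2\}$, let $v_j(S)=R$ if $S$ contains $\{1,3\}$, $\{2,3\}$ or $\{j,4\}$, and let $v_j(S)=1$ for every other nonempty $S$. The partition $\{\{j,4\},\{3-j,3\}\}$ has welfare $2R$. Every other partition has welfare at most $R+2$.

Fix a deterministic policy, and consider the history in which players $1$ and $2$ have both founded. If player $3$ joins either of them, the coalition reaches value $R$, so her share never changes again. This share is the same in both games, because they agree on the subsets of $[3]$. If she founds, her payoff is $1$ in both games. Hence some move is optimal for her in both games, and each game has an equilibrium that prescribes it.

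Let $j$ be the player she joins, or either player if she founds. The chosen equilibrium of $v_j$ does not produce $\{\{j,4\},\{3-j,3\}\}$, whether or not this history is reached. Its welfare is at most $R+2$, which gives the first bound. We also get $\SW_\varphi(v_1)+\SW_\varphi(v_2)\leq3R+2$ for every deterministic $\varphi$. Taking expectations gives the second bound.
\end{proof}

\subsection{Deferring Bonuses}
Our policies pay a joiner slightly less than $s_i$, and they add a small bonus if they approve of her coalition. The founder takes the rest. The bonuses control the preferences of joiners. The remaining difficulty is that every player would like to be a founder.

Throughout this section $\eta=1/3$. For a player $i$, a positive integer $q$ and a set $S$, define
\[ \varepsilon_i=\eta\,2^{-i-1},\qquad b_i(q)=s_i+\varepsilon_i\frac{q}{q+1},\qquad \sigma(S)=v(S)-s(S)-\eta|S|. \]
Then $\sum_{i\in N}2\varepsilon_i<\eta$, and $b_i(q)$ exceeds $s_i$ and is strictly increasing in $q$. We call $\sigma(S)$ the \emph{surplus} of $S$.

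A nonempty set is \emph{payable} if its surplus is strictly larger than that of each proper prefix, including $\emptyset$. A payable set has positive surplus, so it has at least two members. Every set $S$ of positive surplus has a payable prefix of surplus at least $\sigma(S)$, namely its shortest prefix of maximum surplus.

An \emph{approval rule} acts whenever a player $t$ joins a coalition. Using only the history and the values of subsets of $[t]$, it may approve the resulting set of players with a positive integer \emph{rank}. It approves only payable sets, and never a coalition that was approved at an earlier time. An \emph{approved set} does not include players who join afterwards.

\begin{definition}[Deferred-bonus policy]\label{def:pay}
Fix an approval rule. A founder $i$ receives $s_i$ on arrival. When a player joins a coalition, her marginal contribution is divided as follows.
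\begin{itemize}
\item If the resulting set is approved with rank $q$, the share of each joiner $i$ in it is raised to $b_i(q)$.
\item Otherwise, the joiners $i$ in it who hold less than $s_i-\varepsilon_i$ are raised toward that amount, in order of arrival, as far as the contribution allows.
\end{itemize}
In both cases the founder receives what is left.
\end{definition}

\begin{lemma}\label{lem:pay}
The deferred-bonus policy is well defined, non-wasteful, irrevocable and non-anticipative. A member $i$ of a set approved with rank $q$ has payoff at least $b_i(q)$, with equality if she is a joiner. A joiner $i$ in no approved set has payoff less than $s_i$.
\end{lemma}
\begin{proof}
We must show that an approved set $T$ can afford its payments. Let $P$ be the longest nonempty proper prefix of $T$ such that, just after $P$ had formed, every joiner $i\in P$ held $s_i-\varepsilon_i$. The founder alone is such a prefix. The founder has received nothing since then, so all of $v(T)-v(P)$ is available to the joiners. Since $\sigma(T)>\sigma(P)$,
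\[ v(T)-v(P)>s(T\setminus P)+\eta>s(T\setminus P)+\sum_{i\in T}2\varepsilon_i. \]
This suffices to raise each joiner to $b_i(q)$. Since $\sigma(T)>0$, the founder $h$ then holds more than $s_h+\eta>b_h(q)$. The other statements follow directly from the definition.
\end{proof}

\begin{lemma}\label{lem:eq}
Follow an equilibrium of a deferred-bonus policy from any history. Every player who moves in this play either belongs to an approved set, or stays alone and has her singleton value as payoff.
\end{lemma}
\begin{proof}
A joiner in no approved set would have done better by founding. If a founder is later joined by someone, that joiner belongs to an approved set, and this set contains the founder.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\mathcal T$ be a family of disjoint payable sets that does not depend on the history. If a set is approved exactly when it forms and belongs to $\mathcal T$, then every equilibrium produces the sets in $\mathcal T$ and leaves all other players alone.
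\end{lemma}
\begin{proof}
We use backward induction over the histories that agree with this partition. A player outside $\bigcup\mathcal T$ founds, by Lemma~\ref{lem:eq}. If a player $x\in T\in\mathcal T$ follows the partition, then $T$ forms by induction and she gets more than $s_x$. After any other move she belongs to no approved set. By Lemma~\ref{lem:eq}, such an equilibrium move would give her only $s_x$.
\end{proof}

\subsection{Announcing Rosters}
We now ask the second member of a coalition to announce its final membership. She has a stake in the answer, because she loses her bonus if it is wrong. Coalitions that finish later are judged with more information, so they receive larger bonuses and first claim on the players they name. The announcement stops the later members from profiting as founders of coalitions that finish earlier. It cannot do the same for the announcer, so we let only odd-numbered players profit as founders.

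Call a payable set \emph{aligned} if its first two members are $2j-1$ and $2j$ for some $j$. A \emph{packing} of $U\subseteq N$ is a family of disjoint aligned subsets of $U$. Let $f(U)$ be the largest total surplus of a packing of $U$. For $U\subseteq[t]$, let $\last_t(U)$ be the lexicographically first set that contains $t$ and belongs to an optimal packing of $U$, or $\emptyset$ if there is none. With $T=\last_t(U)$, we have in both cases
\begin{equation}\label{eq:dp}
f(U)=\sigma(T)+f\bigl(U\setminus(T\cup\{t\})\bigr).
\end{equation}

\begin{definition}[Roster policy]
Suppose that player $2j$ joins $\{2j-1\}$ and announces a finite set whose two smallest elements are $2j-1$ and $2j$. This set becomes the \emph{roster} of her coalition, and its largest element is its \emph{due date}. All other messages are ignored. Let $Q_t$ be the union of the rosters announced up to time $t$ whose due dates are later than $t$.

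The roster policy is the deferred-bonus policy with the following rule. The coalition $T$ that player $t$ has just joined is approved, with rank $t$, if and only if it equals its own roster and $T=\last_t([t]\setminus Q_t)$.
\end{definition}

The policy does not use $\vmax$. We first show that it implements an optimal packing exactly.

\begin{lemma}\label{lem:roster}
All equilibria of the roster policy produce the same partition. It consists of an optimal packing of $N$ and singletons.
\end{lemma}
\begin{proof}
For $t=n,n-1,\dots,1$, define
\[ U_t=[t]\setminus\bigcup_{r>t}T_r,\qquad T_t=\last_t(U_t). \]
By~\eqref{eq:dp}, the nonempty sets $T_t$ form an optimal packing of $N$. Call a history \emph{$t$-clean} if
\begin{itemize}
\item for each $r\geq t$, the arrived members of $T_r$, if any, form a coalition by themselves, and this coalition has roster $T_r$ once it has two members; and
\item no other roster has due date $t$ or later.
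\end{itemize}
Fix an equilibrium. We claim that its play from any $t$-clean history stays $t$-clean to the end. The empty history is $1$-clean, so the claim and Lemma~\ref{lem:eq} prove the lemma.

We use downward induction on $t$. A coalition whose roster is due after $n$ is never approved, so Lemma~\ref{lem:eq} gives the case $t=n+1$. Now assume the claim for $t+1$. Every complete $(t+1)$-clean play has the following property.

\begin{quote}
$(*)$ At each time $r\geq t$, no set other than $T_r$ is approved. If $T_t$ forms with roster $T_t$, it is approved.
\end{quote}
For $r>t$ this follows from cleanliness, because a set approved at time $r$ is a roster due at $r$. For time $t$ there are two possibilities. If $t\in T_r$ for some $r>t$, then $T_t=\emptyset$, and the coalition of $t$ is a proper prefix of $T_r$ and is not approved. Otherwise, every $T_r$ with $r>t$ that meets $[t]$ has its first member before $t$. Its second member comes directly after the first, so its roster has been announced. Hence $[t]\setminus Q_t=U_t$, which gives $(*)$.

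Within the step for $t$, we use backward induction on the length of the history. Let $x$ be the player to move at a $t$-clean history. The equilibrium play from this history is $(t+1)$-clean, so it satisfies $(*)$. It suffices to show that the equilibrium move of $x$ preserves $t$-cleanliness.

\smallskip\noindent\emph{Case 1: $x\notin T_t$.} She can violate $t$-cleanliness only by announcing a roster due at $t$, or by joining the arrived members of $T_t$. In the latter event their roster $T_t$ has already been announced, since the first two members of $T_t$ are consecutive. In either event, her coalition can be approved only at time $t$, and by $(*)$ only as $T_t$. So $x$ is a joiner in no approved set, contrary to Lemma~\ref{lem:eq}.

\smallskip\noindent\emph{Case 2: $x\in T_t$.} She can preserve $t$-cleanliness by founding if she is the first member of $T_t$, and otherwise by joining its earlier members, announcing $T_t$ if she is the second. By the backward induction and $(*)$, this earns her at least $b_x(t)$.

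Suppose that her equilibrium move violates $t$-cleanliness. Then $T_t$ is not approved, so by $(*)$ she belongs to no set approved at time $t$ or later. If she joins a coalition, Lemma~\ref{lem:pay} gives her less than $b_x(t)$. If she founds one, she is not the first member of $T_t$, and there are two possibilities.
\begin{itemize}
\item She is the second member. Then $x$ is even, so her coalition is never aligned.
\item She is a later member. Then the roster $T_t$ has been announced, so $x\in Q_r$ for $x\leq r<t$. No set containing her is approved before time $t$.
\end{itemize}
In both, she belongs to no approved set and gets $s_x<b_x(t)$ by Lemma~\ref{lem:eq}. Her move is therefore not optimal, a contradiction.
\end{proof}

Next we show that alignment costs at most a factor of two.

\begin{lemma}\label{lem:align}
$s(N)+f(N)\geq\OPT/2$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_k$ be the non-singleton coalitions of $C^*$, with first members $a_1<\dots<a_k$. Then $k\leq n/2$. Let $p_i=a_i+1$ if $a_i$ is odd, and $p_i=a_i-1$ if $a_i$ is even. The $p_i$ are distinct, and they lie in $N$ because $a_i<n$. The set $S_i^+=S_i\cup\{p_i\}$ begins with a pair $2j-1,2j$, and by monotonicity
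\[ \sigma(S_i^+)\geq\sigma(S_i)-s_{p_i}-\eta. \]

Each $S_i^+$ meets at most one $S_\ell^+$ with $\ell<i$. Indeed, if they meet, then $p_i\in S_\ell$ or $p_\ell\in S_i$. In the second case $a_i\leq p_\ell\leq a_\ell+1\leq a_i$, so $p_\ell=a_i$ and $p_i=a_\ell$. Thus $p_i\in S_\ell$ in both cases, and this determines $\ell$. Processing the sets in order, we can therefore split them into two families, each consisting of disjoint sets.

In each family, discard the sets of nonpositive surplus, and replace every other set by a payable prefix of at least the same surplus. This yields two packings. Singletons have negative surplus, so $\sum_i\sigma(S_i)\geq\sum_{S\in C^*}\sigma(S)=\OPT-s(N)-\eta n$. Each of the $n-k$ players other than the $p_i$ has singleton value at least $1$, so $\sum_i s_{p_i}\leq s(N)-(n-k)$. Hence
\[ 2f(N)\geq\sum_{i=1}^k\sigma(S_i^+)\geq\OPT-2s(N)+(n-k)-\eta(n+k). \]
Since $k\leq n/2$ and $\eta=1/3$, we have $n-k\geq\eta(n+k)$, and the lemma follows.
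\end{proof}

\begin{theorem}\label{thm:half}
With farsighted players and announcements, the roster policy is deterministic, irrevocable and non-anticipative, and it has $\alpha\geq1/2$ for every $R$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pay} gives the attributes. Since $v(T)\geq s(T)+\sigma(T)$ for every $T$, Lemma~\ref{lem:roster} shows that every equilibrium has welfare at least $s(N)+f(N)$. Now apply Lemma~\ref{lem:align}.
\end{proof}

By Theorem~\ref{thm:ub}, the constant $1/2$ is the best possible for deterministic policies in this model.

\begin{example}
Let $n=7$ and $R\geq6$. A set is worth $R$ if it contains $\{1,2,3,5\}$, $\{1,2,6\}$ or $\{3,4,7\}$, and every other nonempty set is worth $1$. In equilibrium, player $2$ announces $\{1,2,6\}$, player $4$ announces $\{3,4,7\}$, and both sets form. If the game has only its first five players, $\{1,2,3,5\}$ forms instead. The policy sees the same values up to time $5$ in the two games, yet it obtains the optimum in both.
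\end{example}

\subsection{Policies without Announcements}
Without rosters, the policy cannot tell a coalition that is waiting for a future member from one that has been abandoned. Nor does it know which future players to discourage from founding. We address both problems by opening all coalitions early, with players who may contribute nothing. The first two members of a coalition determine a label, which indicates its position in the order of completion. The labels are random because adding these two players can change the time at which a coalition reaches its value.

Fix a \emph{level} $W>0$. A \emph{$W$-team} is a set of surplus at least $W$ whose proper prefixes all have surplus below $W$. Every $W$-team is payable, and every set of surplus at least $W$ has exactly one prefix that is a $W$-team.

Divide the positive integers into consecutive blocks $H_1,G_1,H_2,G_2,H_4,G_4,\dots$, with $|H_B|=|G_B|=5B$ for each power of two $B$. We call $H_B\cup G_B$ \emph{zone $B$}. Every pair in $H_B\times G_B$ receives an independent, uniformly random \emph{label} in $\{B,\dots,2B-1\}$. A set whose first two members form such a pair has the label of that pair. Other sets have no label.

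A \emph{rung} of zone $B$ is a $W$-team that has a label from this zone and at least three members, of which only the first two lie in the zone. For $B\leq q<2B$, a \emph{$q$-ladder} is a sequence of disjoint rungs with labels $B,B+1,\dots,q$ whose last members increase. It is \emph{full} if $q=2B-1$. Among the final rungs of the $q$-ladders inside $U$, let $\tp_q(U)$ be the one with the earliest last member, breaking ties lexicographically. A ladder ends with the last member of its final rung, so for a set $T$ with last member $t$,
\begin{equation}\label{eq:top}
T=\tp_q(U)\iff T=\tp_q(U\cap[t]).
\end{equation}

\begin{definition}[Ladder policy]
Let $R\geq2$ and $L=\lceil\log_2R\rceil$. Independently, draw the labels, a uniform level $W\in\{1,2,4,\dots,2^{L-1}\}$, and one of the following three approval rules uniformly. Use the resulting deferred-bonus policy.
\begin{itemize}
\item \emph{Team rule.} Keep a list, regardless of the players' moves. At each time $t$, append the lexicographically first $W$-team that ends at $t$ and is disjoint from the listed sets, if there is one. Approve the listed sets with rank $1$.
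\item \emph{Pair rule.} Do the same using only $W$-teams of size two.
\item \emph{Ladder rule.} Let $T$ be the coalition that $t$ has just joined, not approved before, with label $q\in[B,2B)$. Let $Q$ be the union of the current coalitions with labels in $(q,2B)$. Approve $T$ with rank $q$ if (i) every integer in $(q,2B)$ is the label of a current coalition, and (ii) $T=\tp_q([t]\setminus Q)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ladder}
If $N$ contains a full ladder of zone $B$, then every equilibrium under the ladder rule has welfare at least $BW$.
\end{lemma}
\begin{proof}
We may assume that $B$ is the largest zone with a full ladder. For $q=2B-1,\dots,B$, let $T_q=\tp_q(N\setminus\bigcup_{r>q}T_r)$. These sets exist, because removing the final rung of a $q$-ladder leaves a $(q-1)$-ladder.

For $B\leq q\leq2B$, call a history \emph{$q$-clean} if, for each $r\in[q,2B)$, the arrived members of $T_r$, if any, form a coalition by themselves, and no other coalition has a label $q$ or larger. We show that equilibrium play from a $q$-clean history stays $q$-clean. As in Lemma~\ref{lem:roster}, we use downward induction on $q$ and, within each step, backward induction on the history. The case $q=B$ shows that the $B$ sets $T_q$ all form, and each is worth at least $W$.

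Let $q=2B$ and $B'>B$. No set with label $2B'-1$ can be approved, since zone $B'$ has no full ladder. By Lemma~\ref{lem:eq}, nobody creates a coalition with this label. Condition (i) then fails for all other labels of zone $B'$, so nobody creates those either.

Now let $q<2B$, and let $x$ move at a $q$-clean history. The equilibrium play is $(q+1)$-clean, so sets approved with rank $r>q$ lie inside $T_r$. At any time $t$ after zone $B$, condition (i) holds for label $q$, and $Q=[t]\cap\bigcup_{r>q}T_r$. By~\eqref{eq:top}, only $T_q$ can be approved with rank $q$, and it is approved if it forms.

\smallskip\noindent\emph{Case 1: $x\notin T_q$.} She can violate $q$-cleanliness only by creating another coalition with label $q$, or by joining the arrived members of $T_q$. If her coalition then has label $q$, she belongs to no approved set. Otherwise she has joined the lone founder of $T_q$, at a time when no coalition has label $q$. Then $T_q$ cannot form, so by Lemma~\ref{lem:eq} nobody creates label $q$ later. Her own coalition has either no label or a label in $[B,q)$, for which (i) fails. So she is again a joiner in no approved set. Both outcomes contradict Lemma~\ref{lem:eq}.

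\smallskip\noindent\emph{Case 2: $x\in T_q$.} By the backward induction, preserving $q$-cleanliness earns her at least $b_x(q)$. After any other equilibrium move, she belongs to no approved set of rank $q$ or more. As a joiner she then gets less than $b_x(q)$. If she founds, she is not the first member of $T_q$, so she arrives after $H_B$. Any label of her coalition would be at least $2B$, which does not occur. She therefore gets $s_x<b_x(q)$ by Lemma~\ref{lem:eq}. So her equilibrium move preserves $q$-cleanliness.
\end{proof}

Let $m_W$ be the number of coalitions in $C^*$ with surplus at least $2W$. Call a player $i$ \emph{expensive} if $s_i+\eta>W/2$.

\begin{lemma}\label{lem:exist}
Suppose that $m_W\geq25B$, that fewer than $B$ players are expensive, and that the pair rule lists fewer than $B$ sets. Then $N$ contains a full ladder of zone $B$ with probability at least $1/2$.
\end{lemma}
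\begin{proof}
Zone $B$ ends at position $10(2B-1)<20B$. Hence at least $5B$ of the coalitions counted by $m_W$ lie entirely after it. Assign a different one, $E_h$, to each $h\in H_B$.

Delete from the zone the expensive players and the players listed by the pair rule. This deletes fewer than $3B$ players. For every remaining pair $(h,g)\in H_B\times G_B$, monotonicity gives $\sigma(\{h,g\}\cup E_h)\geq W$. Let $T(h,g)$ be the prefix of this set that is a $W$-team. It is not $\{h,g\}$, because every $W$-team of size two meets a listed pair. So $T(h,g)$ is a rung, whatever its label.

Scan the remaining pairs in order of the last member of $T(h,g)$, breaking ties lexicographically. This order does not depend on the labels. Skip a pair if it shares a player with a selected pair. Otherwise reveal its label, and select it if the label equals $B$ plus the number of pairs selected so far. Stop after $B$ selections. The selected rungs are disjoint, so $B$ selections give a full ladder.

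Suppose that fewer than $B$ pairs are selected. After we remove the deleted and the selected players, both blocks keep at least $B$ players, and the block with fewer deletions keeps at least $2B$. So at least $2B^2$ labels were revealed. Given the past, each revealed label leads to a selection with probability $1/B$. By Chebyshev's inequality, the probability of failure is at most
\[ \Pr\bigl[\mathrm{Bin}(2B^2,1/B)\leq B-1\bigr]\leq\frac{2B}{(B+1)^2}\leq\frac12.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:log}
Let $R\geq2$. With farsighted players and no announcements, the randomized ladder policy is irrevocable and non-anticipative, and
\[ \alpha\geq\frac{1}{600\lceil\log_2R\rceil+4}. \]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pay} gives the attributes. Let $A$ be the expected welfare of the worst equilibrium, and let $A_W$ be this expectation given the level $W$. We claim that $A_W\geq Wm_W/300$.

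If $1\leq m_W<25$, the team rule lists at least one set, so $A_W\geq W/3$ by Lemma~\ref{lem:list}. If $m_W\geq25$, let $B$ be the largest power of two with $25B\leq m_W$, so that $B>m_W/50$. There are three cases.
\begin{itemize}
\item At least $B$ players are expensive. Each has $s_i\geq\frac34(s_i+\eta)>3W/8$, so $A_W\geq s(N)\geq3BW/8$.
\item The pair rule lists at least $B$ sets. Then $A_W\geq BW/3$ by Lemma~\ref{lem:list}.
\item Neither holds. Then $A_W\geq BW/6$ by Lemmas~\ref{lem:ladder} and~\ref{lem:exist}.
\end{itemize}
This proves the claim.

For any set $S$, the levels $W$ with $2W\leq\sigma(S)$ sum to at least $\sigma(S)/2-1$. Using $|C^*|\leq n\leq s(N)$, we obtain
\[ 300LA\geq\sum_WWm_W\geq\frac{\OPT-s(N)-n/3}{2}-n\geq\frac{\OPT}{2}-\frac53\,s(N). \]
Since $A\geq s(N)$, it follows that $\OPT\leq(600L+4)A$.
\end{proof}

\section{Non-irrevocable Policies}\label{sec:bank}
Zhang et al.~\cite{zhang} implement non-irrevocable policies by keeping part of each share in a \emph{Bank} that belongs to the coalition. We let banked amounts be reassigned within the coalition after every arrival, including arrivals to other coalitions. An arbitrarily small Bank then overcomes the bounds of Theorem~\ref{thm:ub}.

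\begin{theorem}\label{thm:bank}
Let $0<\eta<1$. With farsighted players and no announcements, there is a deterministic non-anticipative policy with $\alpha\geq1-\eta$ whose Banks together always hold less than $\eta\cdot\vmin$. All its other payments are irrevocable.
\end{theorem}
\begin{proof}
Define $\varepsilon_i$, $\sigma$ and payable sets using this $\eta$. A founder $i$ receives $s_i$. Each later marginal contribution fills the accounts of the coalition's joiners up to $s_i+\varepsilon_i$, in order of arrival, and the rest goes to the founder. The part of an account above $s_i-\varepsilon_i$ is kept in the Bank. The Banks therefore hold at most $\sum_{i\in N}2\varepsilon_i<\eta$.

At time $t$, let $\mathcal T_t$ be the lexicographically first family of disjoint payable subsets of $[t]$ with maximum total surplus. If a current coalition belongs to $\mathcal T_t$, its banked amounts are assigned to their account holders. Otherwise they are assigned to its founder. This policy is non-wasteful and non-anticipative.

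When a payable set $T$ forms, all its accounts become full. To see this, let $P$ be its longest nonempty proper prefix at which all accounts were full, and note that $v(T)-v(P)>\sum_{i\in T\setminus P}(s_i+\eta)$. Hence every member $i$ of a final coalition in $\mathcal T_n$ gets more than $s_i$, and every other joiner gets less than $s_i$. Founding still secures $s_i$. The proofs of Lemmas~\ref{lem:eq} and~\ref{lem:list} now apply, with the final coalitions in $\mathcal T_n$ as the approved sets. So every equilibrium produces $\mathcal T_n$ and singletons.

Replacing each coalition of $C^*$ that has positive surplus by a payable prefix of at least the same surplus gives a candidate for $\mathcal T_n$. The equilibrium welfare is therefore at least
\[ s(N)+\sum_{S\in C^*}\sigma(S)=\OPT-\eta n\geq(1-\eta)\OPT.\qedhere \]
\end{proof}

\section{Conclusions and Future Directions}\label{sec:future}
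An online, irrevocable policy can make use of what farsighted players know. With announcements by joining players, the best deterministic guarantee that is independent of $\vmax/\vmin$ is exactly $1/2$. Without announcements, a randomized policy loses at most a logarithmic factor.

We have not determined the optimal ratio in the silent model. We do not know whether a constant is possible there, or whether Theorem~\ref{thm:log} needs randomization. The proof of Theorem~\ref{thm:ub} uses the fact that founders send no messages, so a ratio above $1/2$ may be possible if they can. Our policies solve set packing problems, and we make no claim that they run in polynomial time. Finally, complete information is a strong assumption, and subgame perfect implementation can be sensitive to it~\cite{aghion}. It remains open how much welfare can be guaranteed when the players have only probabilistic knowledge of future arrivals.

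\end{document}
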